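\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\hQ}{\widehat Q}

\title[Finding the root in noisy nearest neighbor trees]{A phase transition for finding the root in noisy nearest neighbor trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the positions of the vertices of a growing geometric tree make its root easy to find. Vertices arrive uniformly at random in the $d$-dimensional torus, and each one connects to its $k$-th nearest predecessor with probability proportional to $p_k$. Given the unlabeled embedded tree, we want a set of vertices that contains the root with probability $1-\e$. Let $K(\e)$ be the smallest size that suffices, and let $L=\log(1/\e)$.

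For every fixed $d$, every $m$ large enough in terms of $d$, and $p_k\propto\exp(-(k/m)^\gamma)$, we prove that there is a phase transition at $\gamma=1$. For $\gamma\le1$ we have $K(\e)=\exp(\Theta(\sqrt L))$, as in uniform attachment, which has no geometry. For $1<\gamma<\infty$ we have $K(\e)=\exp(\Theta(L^{1/(1+\gamma)}))$. If the parent is uniform among the $m$ nearest predecessors, then $K(\e)=\Theta(L)$. The upper bounds come from polynomial-time algorithms, and the lower bounds are information-theoretic. Each of these rates also occurs for rules that choose the nearest neighbor with probability arbitrarily close to one. We do not determine the rate for the noiseless rule in $d\ge2$.
\end{abstract}

\maketitle

\section{Introduction}

A network that grows one vertex at a time keeps traces of its past, and \emph{network archaeology} asks how much of that past can be read from one snapshot. Its basic problem is to list a few vertices so that the first vertex is on the list with probability $1-\e$. For uniform attachment trees the shortest such list has size $\exp(\Theta(\sqrt{\log(1/\e)}))$ \cite{BDL,ABF}.

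Brandenberger, Marcussen, Mossel and Sudan \cite{BMMS} discovered that geometry can do much better. If vertices arrive on a circle, each connects to its nearest predecessor, and the positions are observed, then the optimal size is $\Theta(\log(1/\e)/\log\log(1/\e))$. In dimension $d\ge2$ their bounds are exponentially far apart. They asked whether size $\log^d(1/\e)$ suffices there, and whether their approach extends to other geometric growth rules.

We study rules under which a new vertex prefers close predecessors but need not choose the closest. For broad classes of such rules we prove matching upper and lower bounds in every dimension. The advantage given by geometry turns out to depend on the \emph{tail} of the rule. It disappears if the tail is exponential, even when the nearest neighbor is almost always chosen. Lighter tails give a continuum of rates between that of uniform attachment and $\log(1/\e)$.

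\subsection*{Noisy nearest neighbor model}
Fix $d\in\N$ and nonnegative weights $p=(p_k)_{k\ge1}$ with $p_1>0$. Let $x_1,x_2,\dots$ be independent uniform points of the unit torus $\T^d$, with the Euclidean torus distance. Independently, let $R_2,R_3,\dots$ be independent \emph{ranks} with
\[
\P\{R_i=k\}=\frac{p_k}{p_1+\dots+p_{i-1}},\qquad 1\le k<i.
\]
Vertex $i$ is placed at $x_i$, and its parent is its $R_i$-th nearest predecessor. We call the tree $T_n$ on the first $n$ vertices the \emph{$p$-NN tree}. The weights $(1,0,0,\dots)$ give the nearest neighbor tree, and constant weights give uniform attachment. When $p$ is summable we normalize it to a probability distribution and write $R$ for a random variable with this law.

\subsection*{Root finding}
We work with the embedded problem of \cite{BMMS}.

\begin{defn}
An \emph{embedded root finding algorithm of size $K$} receives the tree $T_n^\circ$, with its positions but without its labels, and returns a set $H$ of at most $K$ vertices. It may be randomized and may depend on $d$, $p$ and $\e$. We write $K(\e)$ for the least size that allows $\liminf_{n}\P\{1\in H\}\ge1-\e$. Throughout, $L=\log(1/\e)$.
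\end{defn}

Our lower bounds also apply to algorithms that see only the edge lengths or only the graph. All our upper bounds hold for every $n$. They are attained in time polynomial in $n$ and $1/\e$, for fixed $d$ and $p$.

\begin{thm}\label{thm:main}
For every $d\in\N$ there is $m_0$ such that the following holds for all integers $m\ge m_0$. Let $p_k\propto\exp(-(k/m)^\gamma)$ if $0<\gamma<\infty$, and let $p$ be uniform on $[m]$ if $\gamma=\infty$. Then, as $\e\to0$,
\[
K(\e)=\begin{cases}
\exp\big(\Theta(L^{1/2})\big)&\text{if }0<\gamma\le1,\\[2pt]
\exp\big(\Theta(L^{1/(1+\gamma)})\big)&\text{if }1<\gamma<\infty,\\[2pt]
\Theta(L)&\text{if }\gamma=\infty.
\end{cases}
\]
\end{thm}

Each line is a case of a more general theorem. The first concerns weights that decay at most exponentially. Its lower bound includes all power laws $p_k=k^{-s}$ with $s\ge0$.

\begin{thm}\label{thm:slow}
Let $d\in\N$.
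\begin{enumerate}
\item[(i)] If $\sum_k kp_k<\infty$, then $K(\e)\le\exp(O(\sqrt L))$.
\item[(ii)] If $p$ is positive, nonincreasing and log-convex, then for all $\e\in(0,1)$,
\[
2K(\e)+1\ \ge\ \exp\left(c_d\sqrt{\frac{L}{1+\log(p_1/p_2)}}\right),
\]
where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{thm}

The upper bounds for lighter tails need one more assumption. We call a distribution $p$ \emph{spread} if, for some $m\in\N$,
\begin{equation}\label{eq:spread}
\min(p_1,\dots,p_m)\ge\Gamma_d/m^2,
\end{equation}
where $\Gamma_d\ge3$ is a large constant, depending only on $d$, that is fixed in Lemma~\ref{lem:cover}. This forces $m\ge\Gamma_d$, but it allows $p_1$ to be arbitrarily close to $1$.

\begin{thm}\label{thm:fast}
Let $d\in\N$, and let $a:\N\to[1,\infty)$ be nondecreasing with $a(2k)=O(a(k))$. Suppose that $p$ is positive and that $\log(p_k/p_{k+1})=\Theta(a(k))$ as $k\to\infty$. Let $k_*$ be the largest integer with $k_*^2\,a(k_*)\le L$. Then $\log K(\e)=\Omega(k_*)$. If $p$ is spread, then $\log K(\e)=\Theta(k_*)$.
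\end{thm}

\begin{thm}\label{thm:bounded}
Let $d\in\N$, and suppose that the support of $p$ is $[M]$ for some $M\ge2$. Then $K(\e)=\Omega(L)$. If $p$ is spread, then $K(\e)=\Theta(L)$.
\end{thm}

\begin{cor}\label{cor:dense}
For every $d\in\N$ and $\eta\in(0,1)$, each rate in Theorem~\ref{thm:main} is the rate of some $p$-NN tree in which every vertex connects to its nearest predecessor with probability at least $1-\eta$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dense}]
Let $q$ be the distribution in Theorem~\ref{thm:main}, and put $p_k=(1-\eta)\one_{k=1}+\eta q_k$ with $0<\eta\le1$. For $\gamma\le1$, both parts of Theorem~\ref{thm:slow} apply. For $\gamma>1$ we have $q_k\ge1/(em)$ for $k\le m$, so $p$ is spread once $m\ge e\Gamma_d/\eta$. Apply Theorem~\ref{thm:fast} with $a(k)=k^{\gamma-1}$, or Theorem~\ref{thm:bounded} if $\gamma=\infty$.
\end{proof}

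Thus, for $d\ge2$, the bound $\log^d(1/\e)$ proposed in \cite[Question~1]{BMMS} holds for some arbitrarily small perturbations of the nearest neighbor rule and fails for others. The noise that destroys it can even vanish with $\e$. Suppose each predecessor is hidden from the new vertex with probability $\eta$, conditionally on at least one being visible, and the nearest visible one is chosen. This is the rule $p_k\propto\eta^{k}$. For $\eta=e^{-\sqrt L}$, Theorem~\ref{thm:slow} still gives $K(\e)\ge\exp(\Omega(L^{1/4}))$, even on the circle.

\subsection{Challenges and proof ideas}
The algorithms of \cite{BMMS} use two facts: long edges are old, and the root cannot lie in the \emph{lune} of an edge, that is, closer to both endpoints than they are to each other. Removing the vertices excluded by lunes leaves a tree of bounded degree. If all the $p_k$ are positive, however, every vertex is a possible root and nothing can be removed.

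We keep both facts, but treat lunes as statistical evidence. A root is hard to find when the first vertices form a tight cluster. If a cluster of $N$ initial vertices lies in the lune of an edge, then that edge has rank greater than $N$. When $p_k\approx e^{-w(k)}$, this costs a factor of about $e^{-w(N)}$ in probability, at each scale where it happens. Our algorithm descends through the dyadic cubes of the torus and keeps the descents whose total cost is $O(L)$. The main difficulty is to count these descents on an event of probability $1-\e$, since such rare events can remove all the lunes from order $L$ cubes. We handle this with Peierls-type estimates that hold for all trees of cubes at once.

For the lower bounds we re-root a \emph{typical} tree on $n\approx e^h$ vertices. Take any vertex, reverse its path to the root, and move this path to the front of the arrival order. The embedded tree does not change. The path usually has length $O(h)$, and we show that the ranks of the other vertices usually increase by only $O(h^2)$ in total. So the likelihood drops by a factor of at most $\exp(O(h^2a(h)))$, and most vertices are plausible roots when $h^2a(h)\ll L$.

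\subsection*{A note on the assumptions}
The noiseless rule is not spread, and we do not answer \cite[Question~1]{BMMS} for it. Theorem~\ref{thm:slow}(i) does apply to it, and improves the bound $\exp(O(L/\log L))$ of \cite[Theorem~1.2]{BMMS}. We make no attempt to optimize $\Gamma_d$.

\subsection{Related work}
Confidence sets for the root were introduced by Bubeck, Devroye and Lugosi \cite{BDL}. The optimal size for uniform attachment was found in \cite{ABF}, and for preferential attachment it is $\e^{-1+o(1)}$ \cite{CCL}. Crane and Xu \cite{CX} developed inference from the posterior distribution of the root. Recent papers on noisy root finding \cite{DLM,BS} add Erd\H{o}s--R\'enyi edges to a uniform attachment tree. In our setting the tree is observed exactly and the noise is part of its growth. We are not aware of an earlier model with optimal size $\exp(\Theta(L^\theta))$ for some $0<\theta<1/2$.

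The nearest neighbor tree goes back to Steele \cite{Ste}; see \cite{LM} for its combinatorial properties. Links that depend on the distance rank were proposed for social networks in \cite{LNK}. Jordan and Wade \cite{JW} found phase transitions in the degree sequence of geometric preferential attachment as the preference for short edges grows.

Besides the use of long edges and lunes from \cite{BMMS}, we borrow the monotonicity in $n$ and the use of integer partitions from \cite{BDL}. We also use Stone's cone argument \cite{Sto} and the standard trick of shifting dyadic grids by $1/3$.

\subsection{Notation}
We identify vertices with their positions when convenient, and ignore ties between distances, which have probability zero. The open ball is $B(x,r)$ and the closed ball is $\overline B(x,r)$. The lune of an edge $\{y,z\}$ of length $\ell$ is $B(y,\ell)\cap B(z,\ell)$; it contains neither endpoint. The \emph{index} of a vertex $z$ in a region containing it is the number of vertices of $[z]$ in that region. Unless stated otherwise, $\e$ is sufficiently small. The positive constants $c,C$, and those in asymptotic notation, may depend on $d$, $p$ and $a$, but never on $n$ or $\e$.

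\subsection{Organization}
Section~\ref{sec:warm} presents the algorithm and proves Theorem~\ref{thm:slow}(i). Section~\ref{sec:unbounded} proves Theorems~\ref{thm:slow}(ii) and~\ref{thm:fast}, and Section~\ref{sec:bounded} proves Theorem~\ref{thm:bounded}. Section~\ref{sec:open} lists open questions.

\section{Warm-up: Root finding with long edges}\label{sec:warm}

We start with an observation that is used in both directions.

\begin{lem}\label{lem:mono}
The least error probability of an algorithm of size $K$ is nondecreasing in $n$.
\end{lem}
\begin{proof}
The positions in $T_n^\circ$ suffice to simulate the growth up to any time $n'>n$. Run an algorithm for size $n'$ on the result, and discard the simulated vertices from its output.
\end{proof}

So a lower bound may be proved at any one value of $n$. For upper bounds we may assume that $n$ exceeds any given polynomial in $1/\e$. We will obtain error at most $7e^{-L}$, which becomes at most $\e$ when $L$ is replaced by $L+2$. For the rest of this section, assume $\E R<\infty$.

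\subsection{Structural aspects of the $p$-NN tree}
A \emph{cell of level $s\ge0$} is a half-open dyadic cube of side $2^{-s}$. The cells form a $2^d$-ary tree under inclusion. We write $Q_s(x)$ for the level-$s$ cell containing $x$, and call $(Q_s(x))_{s\ge0}$ the \emph{ray} of $x$. Set
\[
\delta_s=\sqrt d\,2^{-s},\qquad J=\lceil\log_2(200\sqrt d)\rceil,\qquad S=J+\lceil2L\rceil.
\]
Two points in a cube of side $2^{-s}$ are at distance at most $\delta_s$. Hence, if the edge from $z$ to its parent is longer than $\delta_s$, then
\begin{equation}\label{eq:index}
R_z\ge\text{the index of $z$ in any cube of side $2^{-s}$ that contains it.}
\end{equation}

\begin{defn}
A \emph{cell tree} $\D$ is a nonempty set of cells of level at most $S$ that is closed under taking ancestors. Two cells of level $s$ are \emph{near} if their distance is at most $\delta_s$. The cell tree $\D^+$ consists of the cells near a cell of $\D$, together with their children of level at most $S$. An edge has \emph{level $s$} if its length is in $(\delta_s,2\delta_s]$. Finally,
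\[
V(\D)=\{y:\text{ for some $s$, $y$ is an endpoint of a level-$s$ edge and }Q_s(y)\in\D\}.
\]
\end{defn}

Note that $|\D^+|\le C|\D|$. Our algorithms choose cell trees adaptively, so we need estimates that hold for all of them.

\begin{lem}\label{lem:union}
Suppose that random variables $X_\D$ satisfy $\E e^{X_\D}\le e^{b|\D|}$ for every cell tree $\D$. Then with probability at least $1-e^{-L}$, we have $X_\D\le(b+2^d+1)|\D|+L$ for all $\D$.
\end{lem}
\begin{proof}
A cell tree is specified by listing, for each of its cells in breadth-first order, which children it contains. So at most $e^{2^dt}$ cell trees have $t$ cells. By Markov's inequality, the failure probability is at most $\sum_{t\ge1}e^{-t-L}\le e^{-L}$.
\end{proof}

\begin{lem}\label{lem:edges}
With probability at least $1-e^{-L}$, we have $|V(\D)|\le C(|\D|+L)$ for all $\D$.
\end{lem}
\begin{proof}
Fix $\D$ and condition on the positions. Let $\mathcal A$ be the set of cells, of any level $s$, within distance $2\delta_s$ of a level-$s$ cell of $\D$. Then $|\mathcal A|\le C|\D|$. Let $\iota(z)$ be the least index of $z$ in a cell of $\mathcal A$, or $\infty$ if no such cell contains $z$. By \eqref{eq:index}, the later endpoint $z$ of an edge that contributes to $V(\D)$ has $R_z\ge\iota(z)$. Thus $|V(\D)|\le2X_\D$, where $X_\D=\sum_z\one\{R_z\ge\iota(z)\}$.

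The summands are independent, and each $R_z$ is stochastically at most $R$. So the mean of $X_\D$ is at most $|\mathcal A|\sum_i\P\{R\ge i\}\le C|\D|$. Hence $\E e^{X_\D}\le e^{C|\D|}$, and Lemma~\ref{lem:union} applies.
\end{proof}

We describe the initial cluster by
\[
r_N=\max_{i\le N}\dist(x_1,x_i),\qquad N_s=\max\{N\le n:r_N\le\delta_s\}.
\]
The sequence $N_s$ is nonincreasing, with $N_0=n$. Moreover,
\begin{equation}\label{eq:bottom}
\P\{N_S>1\}\le(2\delta_S)^d\le e^{-L}.
\end{equation}

\subsection{Algorithm and upper bound on the confidence set size}
The algorithm has three parameters. The first is a nondecreasing cost function $w$ with $w(j)\ge j$ and $w(2j)=O(w(j))$. The second is a constant $C_0$. The third is a rule, computable from $T_n^\circ$ in polynomial time, that declares each cell \emph{charged} or \emph{free}, with the cell of level $0$ always free. Let $k$ be the largest integer with $kw(k)\le L$. The assumptions on $w$ give
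\begin{equation}\label{eq:k}
L/w(k)\le Ck,\qquad L\le e^{Ck},\qquad w(k)/w(N)\le C(k/N)^C\quad(1\le N\le k).
\end{equation}
A sequence of positive integers $(g_2,\dots,g_k)$ is a \emph{budget} if $\sum_N(g_N-1)w(N)\le C_0L$.

\begin{alg}\label{alg:main}\

\noindent\textbf{Step 1: Locating the first $k$ vertices.} Let $\D_g$ be the set of cells of level at most $S$ with at most $g$ charged ancestors, counting the cell itself. Compute $\D_{g_0}^+$ for $g_0=\lfloor C_0L/w(k)\rfloor$.

\smallskip
\noindent\textbf{Step 2: Following long edges.} For each budget, start from $\D=\D_{g_0}^+$ and perform rounds $N=k,k-1,\dots,2$. In round $N$, form $\D'$ from $\D^+$ by adding the ray of each $y\in V(\D^+)$, down to its $g_N$-th charged cell outside $\D^+$ or to level $S$, whichever comes first. Then replace $\D$ by $(\D')^+$.

\smallskip
\noindent\textbf{Step 3: Output.} Return the union, over all budgets, of the final sets $V(\D)$, truncated if necessary to the size given by Lemma~\ref{lem:alg}.
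\end{alg}

Call a level $s\le S$ \emph{marked} if some charged cell of level $s$ meets $\overline B(x_1,\delta_s)$. The next lemma is deterministic.

\begin{lem}\label{lem:alg}
Suppose that $n>k$, that $N_S=1$, and that
\begin{enumerate}
\item[(A)] $|V(\D)|\le C_0(|\D|+L)$ for every cell tree $\D$;
\item[(B)] every cell tree $\D$ has at most $|\D|/2+C_0L$ free cells;
\item[(C)] $\sum_{s\text{ marked}}w(N_s)\le C_0L$.
\end{enumerate}
Then the union in Step~3 contains the root and has size at most $e^{Ck}$, where $C$ depends only on $d$, $w$ and $C_0$. The algorithm runs in time polynomial in $n$ and $1/\e$.
\end{lem}

\begin{proof}
\textsc{Correctness.} Let $g_N-1$ be the number of marked levels with $N_s=N$. By (C), this defines a budget. Let $s(N)$ be the least level with $N_s\le N$, so that $s(N)\le S$. We claim that, for this budget, $Q_{s(N)}(x_1)\in\D$ before round $N$, and $Q_{s(1)}(x_1)\in\D$ at the end.

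By (C), at most $g_0$ levels $s<s(k)$ are marked. So $Q_{s(k)-1}(x_1)\in\D_{g_0}$, and the claim holds for $N=k$. Now suppose it holds for some $N\ge2$, and put $s=s(N)$ and $t=s(N-1)$. If $t\le s+1$, then $Q_t(x_1)\in\D^+$ and we are done.

Otherwise, $N_s=N_{s+1}=\dots=N_{t-1}=N$. Let $y\le N$ be the parent of vertex $N+1$. Then
\[
\dist(x_1,x_{N+1})>\delta_s,\qquad\dist(x_1,y)\le\delta_{t-1}\le\delta_{s+1}.
\]
So the edge $\{y,N+1\}$ is longer than $\delta_{s+1}$, and its level is at most $s+1$. Since $Q_s(y)$ is near $Q_s(x_1)$, we have $Q_{s+1}(y)\in\D^+$, and therefore $y\in V(\D^+)$. If $s\le j<t$ and $Q_j(y)$ is charged, then $j$ is marked. There are fewer than $g_N$ such $j$, so $Q_{t-1}(y)\in\D'$. This cell is near $Q_{t-1}(x_1)$, so $Q_t(x_1)\in(\D')^+$. This proves the claim.

Finally, the edge $\{1,2\}$ has level $s(1)$. Hence $1\in V(\D)$ at the end.

\textsc{Confidence set size.} Every charged cell of $\D_g$ is a child of a cell of $\D_{g-1}$, where $\D_{-1}=\varnothing$. By (B),
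\begin{equation}\label{eq:step1}
|\D_g|\le2^d|\D_{g-1}|+|\D_g|/2+C_0L.
\end{equation}
With \eqref{eq:k}, this gives $|\D_{g_0}^+|+L\le e^{Ck}$. In round $N$, (B) gives
\[
|\D'|\le|\D^+|+g_N|V(\D^+)|+|\D'|/2+C_0L.
\]
By (A), the round therefore multiplies $|\D|+L$ by at most $Cg_N$. So the union has size at most $e^{Ck}\sum_{\text{budgets}}\prod_Ng_N$.

Every budget has $\sum_Ng_Nw(N)/w(k)\le C_0L/w(k)+k\le Ck$. Using $\sum_{g\ge1}ge^{-gx}\le x^{-2}$ and \eqref{eq:k}, we get
\[
\sum_{\text{budgets}}\prod_{N=2}^kg_N\le e^{Ck}\prod_{N=2}^k\sum_{g\ge1}g\,e^{-gw(N)/w(k)}\le e^{Ck}\prod_{N=2}^k\frac{w(k)^2}{w(N)^2}\le e^{Ck}\Big(\frac{k^k}{k!}\Big)^C\le e^{Ck}.
\]

\textsc{Runtime.} There are $e^{O(L)}$ cells of level at most $S$. By the last display there are $e^{O(k)}$ budgets, and $k\le\sqrt L$. Each round takes time polynomial in $n$ and the number of cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(i)]
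Take $w(j)=j$, so that $k=\lfloor\sqrt L\rfloor$, and charge all cells of level greater than $J$. Then (B) is trivial. In view of Lemma~\ref{lem:edges} and \eqref{eq:bottom}, it remains to check (C).

For $2\le j\le n$, let $\mu_j$ be the number of levels $s>J$ with $r_j\le\delta_s$. The sequence $(\mu_j)$ is nonincreasing, and $\sum_{s\text{ marked}}N_s\le S+\sum_j\mu_j$. If $\mu_j=i\ge1$, then $\dist(x_1,x_j)\le\delta_{J+i}$, which has probability at most $2^{-i}$. These distances are independent, so $(\mu_j)$ equals a given partition of an integer $t$ with probability at most $2^{-t}$. There are $e^{O(\sqrt t)}$ partitions of $t$. Hence $\sum_j\mu_j\le CL$ with probability at least $1-e^{-L}$.
\end{proof}

\section{Tight bounds for unbounded ranks}\label{sec:unbounded}

The warm-up charged a cluster of $N$ initial vertices only for being close together, at a cost of $N$ per level. We now also charge it for lying in lunes.

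\subsection{Structural information}

\begin{defn}
A cell of level $s$ with center $o$ is \emph{covered} if $\overline B(o,3\delta_s)$ lies in the lune of some edge of length at most $2^J\delta_s$.
\end{defn}

Such an edge is longer than $3\delta_s$, because its endpoints lie outside the ball. In particular, the cell of level $0$ is never covered.

We will show that most cells of every cell tree are covered. To obtain independence, we use the $2^d$ translates of the dyadic grid by vectors in $\{0,1/3\}^d$. For a cube $B$ of any of these grids, divide $B$ into its $2^{dJ}$ \emph{subcubes} $J$ levels down. Let $\xi_B$ be the sequence of subcubes visited by the successive points of $x_1,x_2,\dots$ that fall in $B$. Its terms are independent and uniform.

For one grid and one residue class of levels modulo $J$, the sequences $\xi_B$ are mutually independent. Indeed, the points can be generated from independent sequences: each point picks a uniform cube at the first level of the class, and then descends by reading the next unused term of $\xi_B$ in each cube $B$ it enters.

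Let $Q$ be a cell of level $s>J$ with center $o$, and put $\rho=2^{J-s}/24$, so that $\rho>8\delta_s$. In each coordinate, the level-$(s-J)$ division points of the shifted and unshifted grids are at distance $2^{J-s}/3=8\rho$ from each other. So one of the grids has a cube $\hQ$ of level $s-J$ with
\[
B(o,4\rho)\subset\hQ.
\]
Let $Q^\leftarrow$ and $Q^\rightarrow$ be the subcubes of $\hQ$ containing $o-\rho e_1$ and $o+\rho e_1$. Suppose $y$ lies in one of them and $z$ in the other, and let $\ell=\dist(y,z)$. Then $|\ell-2\rho|\le2\delta_s$ and $\dist(z,o)\le\rho+\delta_s$. It follows that
\begin{equation}\label{eq:geometry}
3\delta_s<\ell\le2^J\delta_s\qquad\text{and}\qquad\overline B(o,3\delta_s)\subset B(z,\ell)\subset\hQ.
\end{equation}
So an edge between $y$ and $z$ would cover $Q$.

Color $Q$ by the grid of $\hQ$, the residue of $s$ modulo $J$, and the position within $\hQ$ of the subcube containing $o$. The number $\kappa$ of colors depends only on $d$. Distinct cells of one color have distinct cubes $\hQ$, so their sequences $\xi_{\hQ}$ are independent.

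\begin{lem}\label{lem:cover}
There is $\Gamma_d$ such that the following holds if $p$ satisfies \eqref{eq:spread} and $n\ge CL2^{dS}$. With probability at least $1-2e^{-L}$, every cell tree $\D$ has at most $|\D|/2+CL$ uncovered cells.
\end{lem}

\begin{proof}
We first work with the infinite process. For a cell $Q$ of level greater than $J$, let $\Pi_Q$ be the set of pairs, among the first $m$ points of $\hQ$, with one point in $Q^\leftarrow$ and the other in $Q^\rightarrow$. Say that $Q$ \emph{fails} if no pair in $\Pi_Q$ is an edge.

Condition on the positions, and let $\{y,z\}\in\Pi_Q$ with $y<z$. By \eqref{eq:geometry}, every predecessor of $z$ that is closer to it than $y$ lies in $\hQ$. So $y$ has rank at most $m$ as seen from $z$, and the pair is an edge with probability at least $\Gamma_d/m^2$. These events are disjoint for pairs with the same $z$, and the choices of different $z$ are independent. Hence a set $\Pi$ of such pairs contains no edge with probability at most $\exp(-\Gamma_d|\Pi|/m^2)$.

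Let $\mathcal S$ be a set of cells of one color. The sets $\Pi_Q$, $Q\in\mathcal S$, are disjoint: within the given grid and residue class, $\hQ$ is the smallest cube containing both points of any pair in $\Pi_Q$. Also, $|\Pi_Q|$ is a function of $\xi_{\hQ}$. Therefore
\[
\P\{\text{all cells of $\mathcal S$ fail}\}\le\prod_{Q\in\mathcal S}\E\exp(-\Gamma_d|\Pi_Q|/m^2).
\]
Put $q=2^{-dJ}$. The numbers of points in $Q^\leftarrow$ and in $Q^\rightarrow$ are each $\mathrm{Bin}(m,q)$, and $|\Pi_Q|$ is their product. By a Chernoff bound and $m\ge\Gamma_d$, each factor above is at most $2e^{-q\Gamma_d/8}+e^{-q^2\Gamma_d/4}$. Let $\theta=2(2^d+2)$, and fix $\Gamma_d\ge3$ so that this quantity is at most $e^{-\theta\kappa}$.

Taking the most frequent color, we see that any set $\mathcal S$ of cells of level greater than $J$ fails entirely with probability at most $e^{-\theta|\mathcal S|}$. Let $F_\D$ be the number of failing cells in $\D$. Summing over the possible sets of failing cells gives $\E e^{\theta F_\D}\le2^{|\D|}$. By Lemma~\ref{lem:union}, with probability at least $1-e^{-L}$ we have $F_\D\le|\D|/2+L$ for all $\D$.

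Finally, with probability at least $1-e^{-L}$, every level-$S$ cell contains at least $m$ of the first $n$ points. Then all the relevant pairs have arrived by time $n$. So an uncovered cell of $\D$ either fails or is one of the boundedly many cells of level at most $J$.
\end{proof}

\subsection{Upper bound on the confidence set size}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fast}]
Run Algorithm~\ref{alg:main} with $w(j)=ja(j)$, so that $k=k_*$, and charge the covered cells. Lemmas~\ref{lem:edges} and~\ref{lem:cover} give (A) and (B). By \eqref{eq:bottom}, it remains to check (C).

The assumptions give $p_j\le Ce^{-cw(j)}$. Since $w$ is nondecreasing and $w(j)\ge j$, there is $c_1>0$ such that
\[
\sum_{i\ge1}\P\{R\ge\max(i,N)\}=\E\big[R\,\one_{R\ge N}\big]\le Ce^{-2c_1w(N)}\qquad\text{for all }N.
\]

Condition on the positions, which determine all the $N_s$. Suppose level $s$ is marked. Then the first $N_s$ vertices are within $3\delta_s$ of the center of a covered cell, so they lie in the lune of an edge whose length is in $(3\delta_s,2^J\delta_s]$. Call the later endpoint $z$ of this edge a \emph{witness} for $s$. It is not in the lune, so $z>N_s$. The first $N_s$ vertices are closer to $z$ than its parent is, and therefore
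\begin{equation}\label{eq:witness}
R_z>N_s.
\end{equation}
Moreover, $z$ lies in one of the at most $C$ level-$s$ cells that meet $B(x_1,2^J\delta_s)$. By \eqref{eq:index}, $R_z$ is at least the index of $z$ in that cell. Summed over all $z$ in these cells, the probability that $R_z$ satisfies both inequalities is at most $Ce^{-2c_1w(N_s)}$.

Distinct levels that agree modulo $J$ have distinct witnesses, because their ranges of edge lengths are disjoint. Let $\mathcal S$ be a set of levels in one residue class. A union bound over the witnesses, whose ranks are independent, gives
\[
\P\{\text{all levels of $\mathcal S$ are marked}\}\le\prod_{s\in\mathcal S}Ce^{-2c_1w(N_s)}.
\]
Let $\Sigma$ be the sum of $w(N_s)$ over the marked levels of this class. Summing over $\mathcal S$, we obtain $\E e^{c_1\Sigma}\le(1+C)^{S+1}\le e^{CL}$. Markov's inequality, applied to each of the $J$ classes, shows that (C) holds with probability at least $1-e^{-L}$ if $C_0$ is large enough.
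\end{proof}

\subsection{Lower bound on the confidence set size}
Condition on the unordered set of the $n$ positions. A \emph{history} $\omega$ consists of an ordering of this set and a choice of an earlier parent for every point but the first. The normalizing factors in the model do not depend on $\omega$. So the probability of $\omega$ is proportional to
\[
\Lambda(\omega)=\prod_{z=2}^np_{R_z(\omega)}.
\]

For a vertex $v$, let $\pi(v)$ be the path from $v$ to the root. Define the history $\omega^v$ as follows: the vertices of $\pi(v)$ come first, in order from $v$ to the old root, and the remaining vertices follow in their old order. The edges of $\pi(v)$ are reversed and the other parents are kept. Then $\omega^v$ has root $v$, and it has the same unlabeled embedded tree as $\omega$.

Let $B_z$ be the open ball centered at $z$ whose boundary passes through its parent. For $z\notin\pi(v)$,
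\begin{equation}\label{eq:rank}
R_z(\omega^v)=R_z(\omega)+\#\{u\in\pi(v):u>z,\ x_u\in B_z\},
\end{equation}
where the labels refer to $\omega$. Call $v$ \emph{$(h,b)$-plausible} if $\pi(v)$ has at most $h$ edges and $\Lambda(\omega^v)\ge e^{-b}\Lambda(\omega)$.

\begin{lem}\label{lem:switch}
Every algorithm of size $K$ errs on $T_n^\circ$ with probability at least
\[
e^{-b}\,n^{-h}\;\P\{\text{more than $K$ vertices are $(h,b)$-plausible}\}.
\]
\end{lem}
\begin{proof}
Condition on the set of positions and on the randomness of the algorithm. If $\omega$ has more than $K$ plausible vertices, choose one, $v$, that is not returned. The algorithm errs on $\omega^v$, which is at least $e^{-b}$ times as likely as $\omega$. The history $\omega$ can be recovered from $\omega^v$ and the set of old labels on $\pi(v)\setminus\{1\}$. There are at most $n^h$ such sets, so the map $\omega\mapsto\omega^v$ is at most $n^h$-to-one.
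\end{proof}

To control the last term in \eqref{eq:rank}, we use the torus version of Stone's lemma \cite{Sto}.

\begin{lem}\label{lem:stone}
There is $\chi$, depending only on $d$, such that the following holds. For a finite set $P\subset\T^d$, a point $x\notin P$ and $r\in\N$, at most $\chi r$ points $z\in P$ have fewer than $r$ points of $P\setminus\{z\}$ closer to them than $x$.
\end{lem}
\begin{proof}
Lift $P$ to the fundamental cube centered at $x=0$. Partition $\mathbf R^d\setminus\{0\}$ into $\chi$ cones, within each of which all angles are less than $\pi/3$. If $y,z$ lie in one cone and $|y|\le|z|$, then $\dist(y,z)\le|y-z|<|z|=\dist(x,z)$. So in each cone only the $r$ points nearest to $x$ can qualify.
\end{proof}

For positive bounded weights, set
\[
\beta_h(r)=\max_{r\le i<r+h}\log_+\frac{p_i}{p_{i+1}},\qquad A(h)=1+\sup_z\E\big[R_z\beta_h(R_z)\big]+\frac1h\log\frac{\sup_ip_i}{\min_{i\le h}p_i}.
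\]

\begin{lem}\label{lem:lower}
Let $p$ be positive and bounded, let $\e\in(0,1)$, and suppose $K(\e)<\infty$. Put $h=\lceil16\log(2K(\e)+1)\rceil$. Then $L\le C_d\,h^2A(h)$, where $C_d$ depends only on $d$.
\end{lem}

\begin{proof}
Take $n=2K(\e)+1$, and fix labels $2\le u\le v\le n$. Condition on the unordered set $\{x_1,\dots,x_u\}$ and on $(x_t,R_t)_{t>u}$. This leaves the order of the first $u$ points uniform and independent of $R_2,\dots,R_u$.

If $u<v$, the conditioning determines the first of these $u$ points that $\pi(v)$ meets, and $u\in\pi(v)$ exactly when that point has label $u$. Hence $\P\{u\in\pi(v)\}=1/u$. The expected number of edges of $\pi(v)$ is thus
\begin{equation}\label{eq:depth}
\sum_{u=2}^v\P\{u\in\pi(v)\}\le1+\log n\le2\log n.
\end{equation}

Now let $2\le z<u$. Condition further on $x_u$, on the set $P=\{x_1,\dots,x_z\}$, and on $R_z$. The event $\{u\in\pi(v)\}$ is then determined, while $x_z$ is uniform in $P$. By Lemma~\ref{lem:stone}, $x_u\in B_z$ with conditional probability at most $\chi R_z/z$. Consequently,
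\[
Y=\sum_{u\in\pi(v)}\ \sum_{2\le z<u}\one\{x_u\in B_z\}\,\beta_h(R_z)
\]
satisfies
\[
\E Y\le\sum_{u=2}^v\P\{u\in\pi(v)\}\sum_{z=2}^n\frac{\chi A(h)}z\le2\chi A(h)\log^2n.
\]
By \eqref{eq:depth} and Markov's inequality, with probability at least $3/4$ the path $\pi(v)$ has at most $h$ edges and $Y\le\chi h^2A(h)$.

On this event, \eqref{eq:rank} shows that the product of the factors of $\Lambda$ belonging to vertices off the path is multiplied by at least $e^{-Y}$. The path has at most $h$ factors. Each of them is at most $\sup_ip_i$ in $\omega$ and at least $\min_{i\le h}p_i$ in $\omega^v$. So $v$ is $(h,b)$-plausible with $b=(\chi+1)h^2A(h)$.

The expected number of implausible vertices is therefore at most $n/4$. With probability at least $1/2$, at least $n/2>K(\e)$ vertices are plausible. Lemmas~\ref{lem:mono} and~\ref{lem:switch} give $\e\ge\frac12e^{-b}n^{-h}$, which is the claim.
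\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(ii)]
The numbers $\alpha_r=\log(p_r/p_{r+1})$ are nonnegative and nonincreasing, so $\beta_h(r)=\alpha_r$. Since $1-e^{-\alpha}\ge\alpha/(1+\alpha)$, we have $p_r\alpha_r\le(1+\alpha_1)(p_r-p_{r+1})$. Summation by parts gives
\[
\sum_{r<z}rp_r\alpha_r\le(1+\alpha_1)\sum_{r<z}p_r.
\]
That is, $\E[R_z\beta_h(R_z)]\le1+\alpha_1$. Also $\log(p_1/p_h)\le h\alpha_1$. Hence $A(h)\le2(1+\alpha_1)$, and Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fast}]
Here $\beta_h(r)\le Ca(r+h)\le C(a(r)+a(h))$. We have $\E[Ra(R)]<\infty$, because $a$ grows at most polynomially and $p$ decays at least exponentially. Also $\log(1/p_i)\le Cha(h)$ for $i\le h$. So $A(h)\le Ca(h)$, and Lemma~\ref{lem:lower} gives
\[
k_*^2\,a(k_*)\le L\le Ch^2a(h).
\]
Since $a$ is nondecreasing, $h\ge ck_*$.
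\end{proof}

\section{Tight bounds for bounded ranks}\label{sec:bounded}

In this section the support of $p$ is $[M]$. By \eqref{eq:witness}, a covered cell now rules out an initial cluster of $M$ vertices. To reach size $O(L)$, we also need to rule out smaller clusters.

\subsection{Upper bound on the confidence set size}
Assume that $p$ is spread, so that $M\ge3$.

\begin{defn}
A cell of level $s$ with center $o$ is \emph{blocked} if some vertex $u$ has $M-1$ neighbors $z_1,\dots,z_{M-1}$ such that, for all $i$ and $j$, the lune of $\{u,z_i\}$ contains $\overline B(o,3\delta_s)$ and $\dist(z_i,z_j)<\dist(z_i,u)$.
\end{defn}

\begin{lem}\label{lem:blocked}
If a blocked cell of level $s$ meets $\overline B(x_1,\delta_s)$, then $N_s=1$.
\end{lem}
\begin{proof}
There are at least two $z_i$, so the last of them to arrive, say $z$, is a child of $u$. The first $N_s$ vertices lie in all the lunes. They are therefore distinct from the $z_i$, and they precede $z$. These vertices and the other $M-2$ neighbors are all closer to $z$ than $u$ is. Hence $M\ge R_z\ge N_s+M-1$.
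\end{proof}

Given a cell tree $\D$, form $\D^*$ by adding the ray of each $y\in V(\D)$, down to its first blocked cell outside $\D$ or to level $S$, whichever comes first. Blocked cells are rare, but the next lemma shows that they stop these rays after a bounded number of steps on average.

\begin{lem}\label{lem:rays}
Let $n\ge CL2^{dS}$. With probability at least $1-3e^{-L}$, we have $|\D^*|\le C(|\D|+L)$ for every cell tree $\D$.
\end{lem}

\begin{proof}
With probability at least $1-e^{-L}$, every level-$S$ cell contains at least $M+1$ of the first $n$ points. On this event, any cell of level at most $S$ that is found to be blocked below is already blocked in $T_n$. So we may work with the infinite process.

Call a cell \emph{coarse} if its level is a multiple of $J$. Let $\partial\D$ be the set of maximal coarse cells that are not in $\D$. These cells partition the torus, and $|\partial\D|\le2^{dJ}|\D|$. For $B\in\partial\D$, let $\nu_\D(B)$ be the largest index in $B$ of a vertex of $V(\D)\cap B$, or $0$ if there is none. The proof has two parts.

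\smallskip
\emph{The indices are small.} For a cell $Q$ of level greater than $J$, let $I(Q)$ be the number of terms of $\xi_{\hQ}$ needed for every subcube to appear $M$ times. If $Q$ has level $s\le J$, define $I(Q)$ in the same way with $\hQ=\T^d$ divided into level-$s$ cells, and give $Q$ a color of its own.

The variables $I(Q)$ have uniformly exponential tails, and they are independent within each color. H\"older's inequality over the colors gives $\E\exp(c\sum_{Q\in\D}I(Q))\le e^{C|\D|}$. By Lemma~\ref{lem:union}, with probability at least $1-e^{-L}$ the sum $\sum_{Q\in\D}I(Q)$ is at most $C(|\D|+L)$ for all $\D$.

Let $y\in Q\in\D$ be an endpoint of an edge of the same level as $Q$, and let $z\ge y$ be the later endpoint. Then $z\in\hQ$, and by \eqref{eq:index} its index in its subcube is at most $M$. So $z$ is among the first $I(Q)$ points of $\hQ$. The cell $B\in\partial\D$ containing $y$ satisfies $B\subset Q\subset\hQ$. Hence all points of $B$ up to $y$ are among these $I(Q)$ points as well. As the cells of $\partial\D$ are disjoint,
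\begin{equation}\label{eq:nu}
\sum_{B\in\partial\D}\nu_\D(B)\le\sum_{Q\in\D}I(Q)\le C(|\D|+L).
\end{equation}

\emph{The rays of early points are blocked quickly.} Fix a deterministic $\D$ and deterministic integers $\nu(B)\ge0$, $B\in\partial\D$, with sum $\bar\nu$. We \emph{track} the first $\nu(B)$ points of each $B$. In any cell contained in such a $B$, the tracked points precede all other points.

Reveal $\xi_B$ for the coarse cells $B\in\D$, and call the cells of $\partial\D$ with $\nu(B)>0$ \emph{active}. In one step, we remove an active cell $B$, reveal $\xi_B$, and proceed as follows.
\begin{itemize}
\item Suppose $B$ has at least two tracked points. Activate the subcubes that contain them. The step is a \emph{success} if there is more than one such subcube, which has probability at least $1/2$.
\item Suppose $B$ has one tracked point. Fix a subcube $Q$ with a corner at the center of $B$. Then \eqref{eq:geometry} holds with $B$ in the role of $\hQ$, and we define $Q^\leftarrow,Q^\rightarrow$ accordingly. Check whether the first point of $B$ is in $Q$, the second point $u$ is in $Q^\leftarrow$, and the next $M-1$ points are in $Q^\rightarrow$. If so, reveal the ranks of these $M-1$ points. By \eqref{eq:geometry}, they all connect to $u$ if their ranks are $2,3,\dots,M$ in order. In that case $Q$ is blocked, the step is a \emph{success}, and we activate nothing. In all other cases, activate the subcube containing the tracked point.
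\end{itemize}
Each $\xi_B$ is independent of what was revealed before it. No rank is inspected twice, because the inspected vertices lie in a subcube that is never activated. So every step is a success with conditional probability at least some $c>0$.

There are at most $2\bar\nu$ successes. The number $\tau$ of steps therefore satisfies
\[
\P\{\tau>t\}\le\P\{\mathrm{Bin}(t,c)\le2\bar\nu\}\le4^{\bar\nu}(1-c/2)^t.
\]
For given values of $|\D|$ and $\bar\nu$, there are at most $e^{C(|\D|+\bar\nu)}$ pairs $(\D,\nu)$. By a union bound, with probability at least $1-e^{-L}$ we have $\tau\le C(|\D|+\bar\nu+L)$ for all pairs at once.

Apply this with $\nu=\nu_\D$, so that every vertex of $V(\D)$ is tracked. Each cell of $\D^*$ lies at most $J$ levels below a cell of $\D$ or a cell processed in some step. Thus $|\D^*|\le C(|\D|+\tau)$, and \eqref{eq:nu} finishes the proof.
\end{proof}

\begin{alg}\label{alg:bounded}\

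\noindent\textbf{Step 1: Locating the first $M$ vertices.} Let $\D_0$ be the set of cells of level at most $S$ that are uncovered and have no covered ancestor. Set $\D=\D_0^+$.

\smallskip
\noindent\textbf{Step 2: Following long edges.} In each of the rounds $N=M,M-1,\dots,2$, replace $\D$ by $((\D^+)^*)^+$. Return $V(\D)$, truncated if necessary to $CL$ vertices.
\end{alg}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bounded}]
With probability at least $1-7e^{-L}$, we have $N_S=1$ and the conclusions of Lemmas~\ref{lem:edges}, \ref{lem:cover} and~\ref{lem:rays} hold. We work on this event.

\textsc{Correctness.} By \eqref{eq:witness}, $Q_s(x_1)$ is uncovered whenever $N_s>M$. So $Q_{s(M)}(x_1)\in\D_0^+$, in the notation of the proof of Lemma~\ref{lem:alg}. We repeat the induction from that proof. Its only use of the stopping rule was to show that the ray of $y$ does not stop at a level $j$ with $N_j=N\ge2$. At such a level $\dist(x_1,y)\le\delta_j$, so $Q_j(y)$ is not blocked, by Lemma~\ref{lem:blocked}. Hence $1\in V(\D)$ at the end.

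\textsc{Confidence set size.} By \eqref{eq:step1} with $g=0$, we have $|\D_0|\le CL$. Each of the $M-1$ rounds multiplies $|\D|+L$ by at most a constant. So $|V(\D)|\le CL$ at the end.

\textsc{Runtime.} There are $e^{O(L)}$ cells, and each can be tested for being covered or blocked in time $O(n^M)$.
\end{proof}

\subsection{Lower bound on the confidence set size}
Here we assume only $M\ge2$. Moving a long path to the front may now create a forbidden rank, so we re-root only at children of the root.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bounded}]
Let $U_z$ be the volume of a ball of radius $\dist(x_1,x_z)$. The variables $U_2,U_3,\dots$ are independent and uniform on $[0,1]$. Halving the radius of a ball in $\T^d$ divides its volume by at most $2^d$.

Let $W$ be the set of $v\le n$ whose nearest predecessor is vertex $1$. If $v\le n$ and $U_v<2^{-d}\min_{2\le z<v}U_z$, then $v\in W$ by the triangle inequality. The ratios of successive lower records of $(U_z)$ are independent and uniform on $[0,1]$. With probability tending to $1$, there are at least $\frac12\log n$ records by time $n$. So, by the law of large numbers, $|W|\ge2^{-d-2}\log n$ with probability tending to $1$.

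Let $\rho_z$ be the distance from $z$ to its $M$-th nearest predecessor, with $\rho_z=\infty$ for $z\le M$. Put
\[
Z=\{2\le z\le n:\dist(x_1,x_z)\le2\rho_z\}\supset W.
\]
If $z\in Z$, then the ball $B(x_z,\dist(x_1,x_z)/2)$ contains fewer than $M$ of the points $x_2,\dots,x_{z-1}$. Therefore
\[
\P\{z\in Z\}\le\int_0^1\P\{\mathrm{Bin}(z-2,2^{-d}t)<M\}\,dt\le\frac{2^dM}{z-1}.
\]
For $n$ larger than a constant, it follows that with probability at least $1/2$ we have both $|W|\ge2^{-d-2}\log n$ and $|Z|\le C\log n$. Given such positions, the event that $R_z=1$ for all $z\in Z$ has probability at least $p_1^{|Z|}\ge n^{-C}$.

On this event, every $v\in W$ is a child of the root. Suppose the rank of a vertex $z\notin\{1,v\}$ changes in $\omega^v$. By \eqref{eq:rank}, $z<v$ and $x_v\in B_z$. Since vertex $1$ is the nearest predecessor of $v$,
\[
\dist(x_1,x_z)\le\dist(x_1,x_v)+\dist(x_v,x_z)\le2\,\dist(x_v,x_z)\le2\rho_z.
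\]
So $z\in Z$, and its rank changes from $1$ to $2$. The edge $\{1,v\}$ has rank $1$ in both histories. Hence $\Lambda(\omega^v)\ge p_2^{|Z|}\Lambda(\omega)$, and $v$ is $(1,C\log n)$-plausible.

Choose $n$ with $2^{-d-2}\log n>K(\e)$ and $\log n\le CK(\e)$, large enough for the estimates above. Lemmas~\ref{lem:mono} and~\ref{lem:switch} give $\e\ge n^{-C}$, so $L\le CK(\e)$.
\end{proof}

\section{Conclusion and open questions}\label{sec:open}

For the rules of Theorem~\ref{thm:main}, an embedded tree has a better root finding rate than a uniform attachment tree exactly when the rank has a tail lighter than exponential. The exponents do not depend on the dimension. Our upper bounds beyond the transition need enough edges of moderately large rank to cover most cells, which suggests the following question.

\medskip
\noindent\textbf{Question 1.} Do the upper bounds of Theorems~\ref{thm:fast} and~\ref{thm:bounded} hold without the assumption that $p$ is spread?

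\medskip
\noindent\textbf{Heavy tails.} Theorem~\ref{thm:slow} gives matching bounds for $p_k=k^{-s}$ when $s>2$. For smaller $s$ our count of long edges breaks down.

\medskip
\noindent\textbf{Question 2.} Is $K(\e)\le\exp(O(\sqrt L))$ for all nonincreasing weights?

\medskip
\noindent\textbf{Root finding without positions.} Our lower bounds hold for the metric and graph problems of \cite{BMMS}, but our algorithms need the embedding to recognize covered cells. We do not know whether the transition persists when only the edge lengths are observed.

\end{document}
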